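\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\bpsi}{\boldsymbol\psi}
\newcommand{\cO}{\mathcal O}
\newcommand{\cG}{\mathcal G}
\newcommand{\dK}{d_{\rm K}}
\newcommand{\dS}{d_{\rm S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}

\title{Second-order accuracy of de-biased robust $M$-estimators\\ with convex penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
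\maketitle

\begin{abstract}
This paper determines how fast the de-biased coordinates of a robust $M$-estimator with convex penalty become normal under Gaussian design. Bellec, Shen and Zhang proved asymptotic normality, without a rate, for most coordinates when $p/n$ is bounded and the penalty is strongly convex. We show that the error is governed by the \emph{square} of the estimation error of the coordinate. Its average order is therefore $1/n$, rather than $n^{-1/2}$, when $p$ and $n$ are comparable.

For general convex penalties and any $(n,p)$, a rank-one modification of the pivot dominates $N(0,1)$ in the convex order, and its Zolotarev distance to $N(0,1)$ is given by an exact formula. For separable penalties such as the Elastic-Net and noise with a Gaussian component, the Kolmogorov distance for the unmodified pivot is at most $C(\E[(\hat\beta_j-\beta_j)^2]+1/n)$ for every $j$. The coverage errors of all $p$ confidence intervals then add up to a constant. These bounds are sharp, allow the Huber loss, and hold up to logarithmic factors under Cauchy and Student noise.
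\end{abstract}

\section{Introduction}

\subsection{Robust inference and its accuracy}

Inference with $M$-estimators goes back to Huber \cite{huber}. His estimator of location, built from a convex loss $\rho$ with derivative $\psi$, is asymptotically normal with variance $\E[\psi(\eps_1)^2]/\E[\psi'(\eps_1)]^2$. In the linear model
\begin{equation}\label{model}
y=X\beta+\eps,\qquad X\in\R^{n\times p},
\end{equation}
the same variance describes unpenalized $M$-estimators as long as $p$ grows slowly \cite{portnoy}. When $p/n$ tends to a constant in $(0,1)$, the coordinates remain asymptotically normal but the variance changes \cite{elkaroui,donoho}.

In higher dimensions one adds a convex penalty $g$ and computes
\begin{equation}\label{est}
\hat\beta\in\argmin_{b\in\R^p}\ \frac1n\sum_{i=1}^n\rho(y_i-x_i^\top b)+g(b).
\end{equation}
The penalty creates a bias that must be removed before intervals can be formed \cite{zz,vdg}. For the squared loss and $p\asymp n$, the correction involves the degrees of freedom of the fit \cite{jm,cmw,bz23}. Bellec, Shen and Zhang \cite{bsz} found its form for robust losses. Let the rows of $X$ be iid $N(0,\Sigma)$, and write $\Omega=\Sigma^{-1}$, $\bpsi=\psi(y-X\hat\beta)$ and $V=\partial\bpsi/\partial y$. Their pivot for $\beta_j$ is
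\begin{equation}\label{pivot}
\xi_j=\frac{e_j^\top\Omega X^\top\bpsi+(\hat\beta_j-\beta_j)\tr V}{\Omega_{jj}^{1/2}\,\|\bpsi\|},
\end{equation}
denoted there by $\Omega_{jj}^{1/2}\xi_j'$. Under Assumption~\ref{as:bsz} below, \cite[Theorem 2.1]{bsz} shows that for any sequence $a_p\to\infty$, the pivots converge in law to $N(0,1)$ uniformly over all but $a_p$ coordinates. The theorem gives no rate. Its corollary bounds the number of coordinates with error above a tolerance by an unspecified function of that tolerance.

The quantitative tools in this line of work couple the pivot with a normal variable in mean square \cite{bz23,bsz,bs}; see \cite{bellec22} for single-index models. Such a coupling bounds the error in distribution by a quantity of order $n^{-1/2}$ at best. Outside Gaussian designs, Louart \cite[Theorem 2.1]{louart} obtains the Wasserstein rate $n^{-1/2}$, up to logarithms, for linear functionals of $\hat\beta$ standardized by their own mean and variance, when the loss is smooth and strongly convex and the penalty is quadratic. Exact tests are available if one refits the model for each coordinate \cite{cmw}, but these do not describe the single-fit statistic \eqref{pivot}.

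For ordinary least squares with normal errors, the $t$-statistic is within $O(1/n)$ of $N(0,1)$ when $p/n$ stays away from one. The purpose of this paper is to show that \eqref{pivot} has the same accuracy. To our knowledge, no rate faster than $n^{-1/2}$ was known for this pivot when $p\asymp n$, even for the Lasso. One obstacle is that $\tr V$ is in general a discontinuous function of the data, so that the usual Edgeworth arguments do not apply.

\subsection{Contributions}

\begin{enumerate}
\item We give an exact finite-sample formula for the normal approximation error (Theorem~\ref{thm:exact}). It needs neither strong convexity, nor a bound on $p/n$, nor the lower bound on $\psi'+\psi^2$ assumed in \cite{bsz}. It also shows that the error has a sign: after a rank-one modification, the pivot is always at least as dispersed as $N(0,1)$.

\item Under exactly the assumptions of \cite{bsz}, the errors on smooth test functions, \emph{summed over all $p$ coordinates}, are bounded by a constant (Corollary~\ref{cor}(i)). This contains the main theorem of \cite{bsz}.

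\item When the penalty treats coordinate $j$ separately and the noise has a Gaussian component, we prove a Berry--Esseen bound of order $\E[(\hat\beta_j-\beta_j)^2]+1/n$ (Theorem~\ref{thm:kol}). The penalty on the remaining coordinates is an arbitrary convex function. In the setting of \cite{bsz} with a separable penalty, at most $C/\upsilon$ intervals then have coverage error above $\upsilon$. The rate and the count are both attained.

\item Two arguments may be useful elsewhere. The first is a convex ordering for the Gaussian divergence of a normalized gradient field, which we derive from Gaussian isoperimetry. The second is a change of variables that moves $\hat\beta_j$ while keeping the discontinuous part of the pivot fixed.
\end{enumerate}

The Berry--Esseen bound uses two assumptions that \cite{bsz} does not make, and we do not claim it without them. As in \cite{bsz}, the design is Gaussian and $\Sigma$ is known.

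\section{Model and main results}

\subsection{Model and assumptions}

We observe \eqref{model} and let $\hat\beta$ be any measurable choice of minimizer in \eqref{est}. The next two assumptions are in force throughout.

\begin{assumption}[Loss and penalty]\label{as:loss}
The loss $\rho:\R\to\R$ is convex and differentiable, and $\psi=\rho'$ is $L$-Lipschitz. For some $\tau\ge0$, the penalty $g:\R^p\to\R$ is such that $g-\tau\|\cdot\|^2/2$ is convex. If $\tau=0$, then $\rho$ is bounded below and $g(b)\to\infty$ as $\|b\|\to\infty$.
\end{assumption}

\begin{assumption}[Design and noise]\label{as:design}
The rows of $X$ are iid $N(0,\Sigma)$ with $\Sigma$ invertible. The vector $\eps$ has a Lebesgue density and is independent of $X$.
\end{assumption}

The last sentence of Assumption~\ref{as:loss} only ensures that minimizers exist and are locally bounded in the data. The remaining assumptions are used only where they are cited. They involve a constant $\Lambda\ge2$. The first collects the additional hypotheses of \cite[Theorem 2.1]{bsz}.

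\begin{assumption}[Setting of \cite{bsz}]\label{as:bsz}
We have $L\le\Lambda$, $\tau\ge1/\Lambda$, $p\le\Lambda n$, and $\psi'+\psi^2\ge1/\Lambda$ almost everywhere. The spectrum of $\Sigma$ lies in $[1/\Lambda,\Lambda]$, and $\E\|\Sigma^{1/2}(\hat\beta-\beta)\|^2\le\Lambda$.
\end{assumption}

\begin{assumption}[Coordinate $j$ is penalized separately]\label{as:sep}
We have $g(b)=g_j(b_j)+g_{-j}(b_{-j})$, and the derivative of $\prox_{g_j}=(\mathrm{id}+\partial g_j)^{-1}$ has total variation at most $\Lambda$.
\end{assumption}

For the Lasso, Ridge and Elastic-Net penalties this total variation is at most $2$, whatever the tuning parameters.

\begin{assumption}[Gaussian component]\label{as:noise}
The noise has the law of $\eps^0+\eta/\Lambda$, where $\eta\sim N(0,I_n)$ is independent of the random vector $\eps^0$.
\end{assumption}

The vector $\eps^0$ is arbitrary. Its entries may be dependent, may have no moments, and may contain outliers of any size.

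\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and $Df$ for the Jacobian of $f$. The variable $Z$ is $N(0,1)$, with density $\phi$ and distribution function $\Phi$. For $j\in[p]$ let
\[
h=\hat\beta-\beta,\qquad z_j=\Omega_{jj}^{-1/2}X\Omega e_j,\qquad A_j=X-\Omega_{jj}^{-1/2}z_je_j^\top,\qquad \theta_j=\frac{h_j}{\Omega_{jj}^{1/2}\|\bpsi\|}.
\]
A covariance computation shows that $z_j\sim N(0,I_n)$ is independent of $(A_j,\eps)$. The vector $\bpsi$ does not depend on the choice of minimizer. The matrix $V$ exists almost surely, is symmetric, and satisfies $0\preceq V\preceq LI_n$; see Appendix~\ref{app:B}. With $P=I_n-\bpsi\bpsi^\top/\|\bpsi\|^2$, the pivot and its rank-one modification are
\[
\xi_j=\frac{z_j^\top\bpsi}{\|\bpsi\|}+\theta_j\tr V,\qquad W_j=\frac{z_j^\top\bpsi}{\|\bpsi\|}+\theta_j\tr(PVP).
\]
They satisfy $|\xi_j-W_j|\le L|\theta_j|$. We set $\xi_j=0$ if $\bpsi=0$.

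Three distances to $N(0,1)$ are used. The Kolmogorov distance is $\dK(W)=\sup_a|\P(W\le a)-\Phi(a)|$. The Zolotarev distance $\zeta_2(W)$ is the supremum of $|\E f(W)-\E f(Z)|$ over functions $f$ with $1$-Lipschitz derivative. The distance $\dS(W)$ is the same supremum restricted to those $f$ that are also $1$-Lipschitz.

\subsection{Main results}

\begin{theorem}[Exact error]\label{thm:exact}
Let $j\in[p]$. Suppose that $\bpsi\ne0$ almost surely and $\E[\theta_j^2]<\infty$. Then $\E f(W_j)\ge\E f(Z)$ for every convex $f:\R\to\R$, and
\begin{equation}\label{exact}
\zeta_2(W_j)=\frac{\E[W_j^2]-1}{2}=\frac12\,\E\Bigl[\frac{(\hat\beta_j-\beta_j)^2\,\|PVP\|_F^2}{\Omega_{jj}\,\|\bpsi\|^2}\Bigr].
\end{equation}
Consequently $\dS(\xi_j)\le \frac12nL^2\,\E[\theta_j^2]+L\,\E|\theta_j|$.
\end{theorem}

Coverage probabilities involve indicator functions. Smoothing an indicator only gives $\dK\le C\dS^{1/3}$, which loses the rate. The next theorem recovers it. Its statement involves the observable event
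\[
\mathcal A=\bigl\{\tr V+n\tau\ge n/\Lambda,\quad \sqrt n/\Lambda\le\|\bpsi\|\le\Lambda\sqrt n\bigr\}.
\]

\begin{theorem}[Second-order Berry--Esseen bound]\label{thm:kol}
Let $j\in[p]$. Suppose that Assumptions~\ref{as:sep} and~\ref{as:noise} hold and that $\max(L,\Sigma_{jj},\Omega_{jj})\le\Lambda$. Then, for an absolute constant $C_0$ and all $n,p$,
\begin{equation}\label{kol}
\sup_{a\in\R}\bigl|\P(\xi_j\le a)-\Phi(a)\bigr|\le\Lambda^{C_0}\Bigl(\E\bigl[(\hat\beta_j-\beta_j)^2\bigr]+\frac1n+\P(\mathcal A^c)\Bigr).
\end{equation}
\end{theorem}

In the setting of \cite{bsz}, the two theorems give the following.

\begin{corollary}\label{cor}
Let Assumption~\ref{as:bsz} hold and let $n\ge24$. Below, $C$ depends only on $\Lambda$.
\begin{enumerate}
\item[(i)] We have $\sum_{j=1}^p\bigl(\zeta_2(W_j)+\dS(\xi_j)\bigr)\le C$.
\item[(ii)] Suppose in addition that Assumption~\ref{as:sep} holds for all $j$, that Assumption~\ref{as:noise} holds, and that $\P(\|\bpsi\|>\Lambda\sqrt n)\le\Lambda/n$. The last condition is automatic if $|\psi|\le\Lambda$. Then
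\[
\dK(\xi_j)\le C\bigl(\E[h_j^2]+1/n\bigr)\ \text{ for every }j,\qquad \sum_{j=1}^p\dK(\xi_j)\le C.
\]
\item[(iii)] In (ii), replace Assumption~\ref{as:noise} by the assumption that the $\eps_i$ are iid Student variables with $\nu>0$ degrees of freedom. Then both bounds hold with $C(\log n)^{C_0}$ in place of $C$, where $C$ also depends on $\nu$.
\end{enumerate}
\end{corollary}

All proofs are in Appendix~\ref{app:A}. By (i), all but $a_p$ coordinates satisfy $\dS(\xi_j)\le C/a_p$, which gives \cite[Theorem 2.1]{bsz}. That theorem also covers the variant of $\xi_j$ in which $\tr V$ is multiplied by $\|z_j\|^2/n$. The variant is within $L(2n\E[\theta_j^2])^{1/2}$ of $\xi_j$ in $L^1$, and $\sum_jn\E[\theta_j^2]\le C$ by Lemma~\ref{lem:small}, so it is recovered as well.

\subsection{Coverage of confidence intervals}

The interval for $\beta_j$ at level $1-\alpha$ proposed in \cite{bsz} is
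\[
\mathrm{CI}_j=\Bigl\{b\in\R:\ \bigl|e_j^\top\Omega X^\top\bpsi+(\hat\beta_j-b)\tr V\bigr|\le\Phi^{-1}(1-\alpha/2)\,\Omega_{jj}^{1/2}\|\bpsi\|\Bigr\}.
\]
Under Corollary~\ref{cor}(ii),
\[
\sum_{j=1}^p\ \sup_{0<\alpha<1}\bigl|\P(\beta_j\in\mathrm{CI}_j)-(1-\alpha)\bigr|\le 2C.
\]
Thus the expected number of intervals that miss their target is $\alpha p+O(1)$. For any $\upsilon>0$, at most $2C/\upsilon$ intervals have coverage error above $\upsilon$. The exceptional coordinates are also identified: normality can fail only where $\E[h_j^2]$ does not tend to zero.

\subsection{Examples}

\paragraph{Huber loss and Elastic-Net penalty.} Let $\psi(x)=\max(-1,\min(1,x))$ and $g(b)=\lambda\|b\|_1+\tau\|b\|^2/2$. This is the running example of \cite{bsz}, and $\tr V$ has a closed form \cite{bellec20}. Here $\psi$ is bounded and Assumption~\ref{as:sep} holds for all $j$. Under Assumption~\ref{as:bsz} with $p\asymp n$, the average coverage error is therefore $O(1/n)$ for Gaussian noise with arbitrary independent additive contamination. It is $O((\log n)^{C_0}/n)$ for the Cauchy and $t_2$ noise simulated in \cite{bsz}. Theorem~\ref{thm:kol} also applies with $\tau=0$, in which case $\P(\mathcal A^c)$ remains in the bound.

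\paragraph{Sharpness.} Take $p=n$, $\Sigma=I_p$, $\eps\sim N(0,I_n)$, $\rho(x)=x^2/2$ and $g(b)=6\|b\|_1+\|b\|^2/2$. Let $\beta_j=m^{-1/2}$ for $j\le m$ and $\beta_j=0$ otherwise. Comparison with $b=0$ gives $\|\bpsi\|^2+n\|\hat\beta\|^2\le\|y\|^2$. Hence Corollary~\ref{cor}(ii) applies with an absolute $\Lambda$.

Outside an event of probability $(n+1)e^{-n/2}$, we have $\|y\|\le2\sqrt{2n}$ and all columns of $X$ have norm at most $2\sqrt n$. Then $\|X^\top y\|_\infty<6n$, so that $\hat\beta=0$, $V=I_n$ and $\xi_j=(z_j^\top y-n\beta_j)/\|y\|$. For $j\le m$, regressing $z_j$ on $y$ shows that this ratio has the law of
\[
\sqrt{1-r^2}\,Z+rS,\qquad r^2=\frac1{2m},\qquad S=\chi_n-\frac n{\chi_n},
\]
with $Z$ and $\chi_n$ independent. Here $\E[S^2]=2n/(n-2)\ge2$, and $\E[S^4]$ is bounded for $n\ge10$. The function $(r,s)\mapsto\P(|\sqrt{1-r^2}Z+s|\le1)$ is even in each variable. For $r^2\le1/2$ it equals $\P(|Z|\le1)+\phi(1)(r^2-s^2)+O(r^4+s^4)$. Substituting $s=rS$, we find absolute constants $c,m_0>0$ such that
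\[
\dK(\xi_j)\ge c/m\quad\text{and}\quad\E[h_j^2]\le2/m\qquad\text{for all }j\le m,\ \ m_0\le m\le n.
\]
So the order $\E[h_j^2]$ in \eqref{kol} and the count $C/\upsilon$ cannot be improved. Taking $m=n$ shows the same for the average rate $1/n$.

\appendix

\section{Proof of the main results}\label{app:A}

\subsection{Supporting propositions}

We use four intermediate results. The first two are proved in Appendix~\ref{app:B}, the third in Appendix~\ref{app:C} and the fourth in Appendix~\ref{app:D}.

\begin{proposition}\label{prop:iso}
Let $z\sim N(0,I_n)$. Let $\Gamma:\R^n\to\R$ be locally Lipschitz with $\nabla\Gamma\ne0$ almost everywhere. Suppose that $u=\nabla\Gamma/\|\nabla\Gamma\|$ is weakly differentiable and $\E\|Du(z)\|_F^2<\infty$. Then $W=z^\top u(z)-\dv u(z)$ satisfies $\E[W^2]=1+\E\tr[(Du(z))^2]$, and $\E f(W)\ge\E f(Z)$ for all convex $f$.
\end{proposition}

\begin{lemma}\label{lem:field}
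Under the hypotheses of Theorem~\ref{thm:exact}, for almost every $(A_j,\eps)$ the map $u:z_j\mapsto\bpsi/\|\bpsi\|$ is of the form required in Proposition~\ref{prop:iso}. Moreover, almost everywhere,
\[
\dv u=-\theta_j\tr(PVP),\qquad \tr[(Du)^2]=\theta_j^2\|PVP\|_F^2.
\]
\end{lemma}

The third result concerns a problem with one covariate. Let $F:\R^n\to\R$ be convex with $1$-Lipschitz gradient $\Psi$. Let $k:\R\to\R$ be such that $k(t)-n\tau t^2/2$ is convex, where $\tau\ge0$. Let $\eta,z$ be independent $N(0,I_n)$ vectors and let $x=\mu+z$ with $\mu$ deterministic. Assuming that a minimizer always exists, define
\[
\hat t\in\argmin_{t\in\R}\ F(\eta-tx)+k(t),\qquad \hat\Psi=\Psi(\eta-\hat tx),\qquad \hat T=\dv_\eta\hat\Psi,\qquad \xi=\frac{z^\top\hat\Psi+\hat t\,\hat T}{\|\hat\Psi\|}.
\]

\begin{proposition}\label{prop:one}
Let $\Lambda\ge2$ and $\|\mu\|\le\Lambda\sqrt n$. Suppose that for some $\alpha\in[n/\Lambda,\Lambda n]$ the derivative of $(\alpha\,\mathrm{id}+\partial k)^{-1}$ has total variation at most $\Lambda/n$. Suppose also that
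\begin{equation}\label{nondeg}
\P\bigl(\hat T+n\tau\ge n/\Lambda,\ \ \sqrt n/\Lambda\le\|\hat\Psi\|\le\Lambda\sqrt n\bigr)\ge1/2.
\end{equation}
Then $\dK(\xi)\le\Lambda^{C_0}(\E[\hat t^2]+1/n)$ for an absolute constant $C_0$.
\end{proposition}

\begin{lemma}\label{lem:small}
Let Assumption~\ref{as:bsz} hold and let $n\ge24$. Then $\bpsi\ne0$ almost surely and $\E[n\|h\|^2/\|\bpsi\|^2]\le C$. If $\eps$ has the law of $\eps^0+\sigma\eta$, with $\sigma\in(0,1]$ and $\eta\sim N(0,I_n)$ independent of $\eps^0$, then
\[
\P\bigl(\|\bpsi\|\le\sigma\sqrt n/C\bigr)\le C/n.
\]
Here $C$ depends only on $\Lambda$, and the last bound does not use the risk bound in Assumption~\ref{as:bsz}.
\end{lemma}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By Lemma~\ref{lem:field}, Proposition~\ref{prop:iso} applies conditionally on $(A_j,\eps)$, with $W=W_j$. Integrating gives the convex ordering and the second equality in \eqref{exact}.

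The first equality is a known property of convex-ordered variables \cite{bv}. If $f'$ is $1$-Lipschitz, then both functions $x^2/2\pm f(x)$ are convex. Hence $|\E f(W_j)-\E f(Z)|\le(\E[W_j^2]-1)/2$, with equality for $f(x)=x^2/2$. The last claim follows from $\|PVP\|_F^2\le nL^2$ and $|\xi_j-W_j|\le L|\theta_j|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kol}]
Put $\sigma=1/\Lambda$, write $\eps=\eps^0+\sigma\eta$, and condition on $\mathcal F=(A_j,\eps^0)$. Let $z=z_j$, $\mu=\Omega_{jj}^{1/2}A_je_j$ and $x=\mu+z=\Omega_{jj}^{1/2}Xe_j$. The columns of $X$ other than the $j$-th are determined by $\mathcal F$. Define
\begin{align*}
F(v)&=\sigma^{-1}\min_{b_{-j}}\Bigl\{\sum_{i=1}^n\rho\bigl(\eps^0_i+\sigma v_i-x_{i,-j}^\top(b_{-j}-\beta_{-j})\bigr)+ng_{-j}(b_{-j})\Bigr\},\\
k(t)&=\sigma^{-1}n\,g_j\bigl(\beta_j+\sigma\Omega_{jj}^{1/2}t\bigr).
\end{align*}
The function $F$ is convex. Freezing the minimizer $b_{-j}$ shows that at each point $F$ is touched from above by a function with $\sigma L$-Lipschitz gradient. Hence $\nabla F$ exists, equals $\psi$ applied to the residuals, and is $1$-Lipschitz.

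In the notation of Proposition~\ref{prop:one} we have
\[
\hat t=h_j/(\sigma\Omega_{jj}^{1/2}),\qquad\hat\Psi=\bpsi,\qquad\hat T=\sigma\tr V,\qquad\xi=\xi_j,
\]
and $\tau$ is replaced by $\sigma\Omega_{jj}\tau$. Note that $\Omega_{jj}\ge1/\Sigma_{jj}\ge1/\Lambda$. For $\alpha=n\sigma\Omega_{jj}$, the derivative of $(\alpha\,\mathrm{id}+\partial k)^{-1}$ at $\omega$ is $\alpha^{-1}\prox_{g_j}'(\beta_j+\omega/(n\Omega_{jj}^{1/2}))$. Finally, $\|\mu\|^2$ has the law of $(\Omega_{jj}\Sigma_{jj}-1)\chi_n^2$.

Proposition~\ref{prop:one} therefore applies, with a fixed power of $\Lambda$ in place of $\Lambda$, whenever $\P(\mathcal A\mid\mathcal F)\ge1/2$ and $\|\mu\|^2\le2\Lambda^2n$. These conditions fail with probability at most $2\P(\mathcal A^c)+2/n$. Averaging over $\mathcal F$ gives \eqref{kol}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Lemma~\ref{lem:small} gives $\sum_jn\E[\theta_j^2]\le C$, and hence $\sum_j\E|\theta_j|\le C\sqrt{p/n}$. Part (i) now follows from Theorem~\ref{thm:exact}.

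For (ii), enlarge $\Lambda$; this preserves Assumption~\ref{as:noise}. Since $\tr V\ge0$, Lemma~\ref{lem:small} gives $\P(\mathcal A^c)\le C/n$. Apply Theorem~\ref{thm:kol} and sum over $j$.

For (iii), write $\eps_i=s_i\eta_i'$, where the $\eta_i'$ are standard normal and $\nu s_i^{-2}\sim\chi^2_\nu$, all independent. With probability at least $1-1/n$ we have $\min_is_i\ge\sigma_n=(C\log n)^{-1/2}$. Given such $(s_i)$, the noise has the law of $\eps^0+\sigma_n\eta$. Apply Lemma~\ref{lem:small} and Theorem~\ref{thm:kol} conditionally, the latter with $C/\sigma_n$ in place of $\Lambda$, and average.
\end{proof}

\section{Normalized gradient fields and isoperimetry}\label{app:B}

This section proves Proposition~\ref{prop:iso} and Lemma~\ref{lem:field}. Up to sign, $W$ is the Gaussian mean curvature of the level set of $\Gamma$ through $z$. See \cite{km} for other relations between this curvature and isoperimetry.

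\begin{proof}[Proof of Proposition~\ref{prop:iso}]
The first and second order Stein formulae for fields in the Gaussian Sobolev space $W^{1,2}$ \cite{bz21} state that $\E W=0$ and $\E[W^2]=\E\|u\|^2+\E\tr[(Du)^2]$. This gives the first claim.

Let $I=\phi\circ\Phi^{-1}$. Bobkov's form of the Gaussian isoperimetric inequality \cite{bobkov} implies that every locally Lipschitz $f:\R^n\to[0,1]$ satisfies
\[
I(\E f)\le\E I(f)+\E\|\nabla f\|.
\]
Take $f=\min\{1,(\Gamma-s)_+/\epsilon\}$. Then $\|\nabla f\|=u^\top\nabla f$ almost everywhere. Gaussian integration by parts gives $\E\|\nabla f\|=\E[Wf]$. To justify it, insert a smooth cutoff $\chi(z/R)$ that increases to one, and let $R\to\infty$. Now let $\epsilon\to0$. Since $I(0)=I(1)=0$, we obtain
\[
\E[W1\{\Gamma>s\}]\ge I\bigl(\P(\Gamma>s)\bigr).
\]
The gradient of a locally Lipschitz function vanishes almost everywhere on each level set, so $\Gamma(z)$ has no atoms. Given $a\in\R$, choose $s$ with $\P(\Gamma>s)=\Phi(-a)$. Then
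\[
\E(W-a)_+\ge\E[(W-a)1\{\Gamma>s\}]\ge\phi(a)-a\Phi(-a)=\E(Z-a)_+.
\]
Together with $\E W=\E Z$, this is equivalent to the convex ordering \cite[Theorem 3.A.1]{ss}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:field}]
Fix $A=A_j$. Write $z=z_j$, $t=\Omega_{jj}^{-1/2}h_j$ and $\theta=\theta_j=t/\|\bpsi\|$. The residual vector is $\eps-Ah-tz$, and the optimality condition is
\begin{equation}\label{kkt}
A^\top\bpsi+\Omega_{jj}^{-1/2}(z^\top\bpsi)e_j\in n\,\partial g(\hat\beta).
\end{equation}
Let $m(\eps,z)$ be $n$ times the minimum value in \eqref{est}.

\emph{Step 1: derivatives.} Mark a second data set by tildes. Add the monotonicity inequality for $\partial g$, applied to \eqref{kkt}, to the inequality $L^{-1}(\psi(r)-\psi(\tilde r))^2\le(r-\tilde r)(\psi(r)-\psi(\tilde r))$ summed over the residuals. The terms containing $A$ cancel, and we get
\begin{equation}\label{mono}
L^{-1}\|\tilde\bpsi-\bpsi\|^2\le(\tilde\eps-\eps)^\top(\tilde\bpsi-\bpsi)+(\tilde z-z)^\top(\tilde t\bpsi-t\tilde\bpsi).
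\end{equation}
Thus $\bpsi$ is unique, and it is monotone and $L$-Lipschitz in $\eps$. If $d\perp\bpsi$, the right side vanishes at $(\tilde\eps,\tilde z)=(\eps+td,z+d)$, so $\tilde\bpsi=\bpsi$ there. Inequality \eqref{mono} and this invariance are taken from \cite{bellec20} and \cite[Proposition C.4]{bsz}.

Minimizers are locally bounded. Locally, $m$ is therefore an infimum of functions with uniformly Lipschitz gradients, so it is locally semiconcave. The vector $(\bpsi,-t\bpsi)$ is a supergradient. By Alexandrov's theorem \cite[Theorem 14.25]{villani}, at almost every point any selection of supergradients is differentiable with symmetric Jacobian. Hence $\bpsi$ is differentiable at almost every $(\eps,z)$, the matrix $V$ is symmetric, and the invariance gives $(D_z\bpsi)P=-tVP$.

Since $Du=PD_z\bpsi/\|\bpsi\|$, we have $Du=P\,Du$ and $(Du)P=-\theta PVP$. Both trace formulae follow. From now on fix $\eps$ such that these formulae and $\bpsi\ne0$ hold for almost every $z$, and such that $\theta$ is square integrable for the Gaussian measure.

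\emph{Step 2: Sobolev regularity.} Take $\tilde\eps=\eps$ and $\tilde z=z+se_i$ in \eqref{mono}, and divide by $\|\bpsi\|\|\tilde\bpsi\|$. Since $\|\tilde\bpsi-\bpsi\|^2\ge\|\bpsi\|\|\tilde\bpsi\|\|\tilde u-u\|^2$, we obtain
\[
L^{-1}\|\tilde u-u\|^2\le s(\tilde\theta u_i-\theta\tilde u_i)=s(\tilde\theta\tilde u_i-\theta u_i)-s(\theta+\tilde\theta)(\tilde u_i-u_i).
\]
By Young's inequality,
\[
s^{-2}\|\tilde u-u\|^2\le2Ls^{-1}(\tilde\theta\tilde u_i-\theta u_i)+L^2(\theta+\tilde\theta)^2.
\]
Integrate against a nonnegative $\varphi\in C_c^1(\R^n)$, and move the difference quotient on the right onto $\varphi$. This gives
\[
\limsup_{s\to0}\int s^{-2}\|\tilde u-u\|^2\varphi\le2L\int|\theta||\partial_i\varphi|+4L^2\int\theta^2\varphi.
\]
Thus $u\in W^{1,2}_{\rm loc}$, and the same bound holds for $\int\|\partial_iu\|^2\varphi$. Letting $\varphi$ increase to the Gaussian density through smooth cutoffs gives $\E\|Du\|_F^2<\infty$. The weak and pointwise derivatives agree almost everywhere.

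\emph{Step 3: the potential.} Let $m_+(z)$, $m_-(z)$ and $m_0$ be the minimum values under the constraints $b_j\ge\beta_j$, $b_j\le\beta_j$ and $b_j=\beta_j$. The last problem does not involve $z$. Let $b^0$ be a minimizer of it, and let $\bpsi^0$ be $\psi$ applied to its residuals. The functions $m_\pm$ are locally Lipschitz. By convexity, $\min(m_+,m_-)=m$ and $\max(m_+,m_-)=m_0$.

On the open set $\{m_+<m_-\}$ we have $t>0$ and $m_--m_+=m_0-m$. On $\{m_-<m_+\}$ we have $t<0$ and $m_--m_+=m-m_0$. In both cases $\nabla(m_--m_+)=|t|\bpsi$ almost everywhere.

The remaining set $\mathcal S=\{m_+=m_-\}$ consists of those $z$ for which $b^0$ is an unconstrained minimizer. There $\bpsi=\bpsi^0$, and $\nabla(m_--m_+)=0$ almost everywhere. By \eqref{kkt}, $\mathcal S=\{z:z^\top\bpsi^0\in\mathcal I\}$ for a closed interval $\mathcal I$, possibly empty. Define
\[
\Gamma(z)=m_-(z)-m_+(z)+\int_0^{z^\top\bpsi^0}1_{\mathcal I}(s)\,ds.
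\]
Then $\nabla\Gamma=(|t|1_{\mathcal S^c}+1_{\mathcal S})\bpsi$ almost everywhere, which is a positive multiple of $\bpsi$.
\end{proof}

\section{The problem with one covariate}\label{app:C}

This section proves Proposition~\ref{prop:one}. We describe the data by $v=\eta-\hat tx$ and by the position $\omega$ of the solution on the graph of $\partial k$. Up to a bounded error, $\hat T$ is a function of $v$ alone. The event $\{\xi\le a\}$ is then essentially a half-line in $\omega$, whose probability can be expanded without differentiating $\hat T$.

Throughout, $C_0$ denotes an absolute constant and $C$ a quantity bounded by $\Lambda^{C_0}$. Both may change from line to line. In $C_q$ the exponent may also depend on $q$. Put
\[
\kappa^2=\E[\hat t^2]+1/n.
\]
For any given $C$ we may assume $\kappa\le1/C$, and hence $n\ge C$, since otherwise there is nothing to prove.

\subsection{Localization}

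In this section $V=D\Psi$, $T=\tr V$, $N=\|\Psi\|$ and $u=\Psi/N$ are functions of $v\in\R^n$. Almost everywhere, $V$ is symmetric and $0\preceq V\preceq I_n$. For $|t|\le1$ let
\[
c=1+t^2,\qquad w=(v+t\mu)/\sqrt c,\qquad\bar x=\mu-tw/\sqrt c.
\]
The vector $v_t=\eta-tx$ is $N(-t\mu,cI_n)$. Denote its density by $p_t$ and the corresponding expectation by $\E_t$. Under $\E_t$ the vector $w$ is standard normal. Given $v_t=v$, the vector $x$ is $N(\bar x,I_n/c)$.

Set $N_t=\E_tN$, $T_t=\E_tT$ and $B_t=\E_t[\mu^\top\Psi]$. Stein's formula gives $T_t=\E[\eta^\top\Psi(v_t)]$ and $\E\hat T=\E[\eta^\top\hat\Psi]$; here $\hat\Psi$ is Lipschitz in $\eta$ by Lemma~\ref{lem:profile}. Since $\Psi$ is $1$-Lipschitz,
\begin{equation}\label{lip}
\sqrt n\,|N_t-N_s|+|T_t-T_s|+|B_t-B_s|\le Cn|t-s|.
\end{equation}
In the same way $|\E\hat T-T_0|\le Cn\kappa$ and $\E\bigl|\|\hat\Psi\|-N_0\bigr|\le C\sqrt n\,\kappa$. We also have
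\begin{equation}\label{Bder}
dB_t/dt=-\E_t[\mu^\top V\mu]+(t/\sqrt c)\,\E_t[\mu^\top Vw]\le\Lambda n|t|.
\end{equation}
By \eqref{nondeg} and $\hat T\ge0$, we may choose $\delta=1/C$ so that
\[
T_t+n\tau\ge n/(4\Lambda),\qquad \sqrt n/(4\Lambda)\le N_t\le4\Lambda\sqrt n\qquad\text{for }|t|\le\delta.
\]
We take $\delta=1/C$ small enough that \eqref{drift} and \eqref{Nsmall} below also hold. From now on $|t|\le\delta$.

Let $k_\delta$ equal $k$ on $[-\delta,\delta]$ and $+\infty$ elsewhere. Let $t_*$ minimize $\E F(v_t)+k_\delta(t)$, and define
\[
\bar T=T_{t_*},\qquad\bar N=N_{t_*},\qquad\omega_*=B_{t_*},\qquad\pi=(\bar T\,\mathrm{id}+\partial k_\delta)^{-1}.
\]
The derivative of $\E F(v_t)$ is $tT_t-B_t$, so $\pi(\omega_*)=t_*$. We parametrize the graph of $\partial k_\delta$ by
\[
t=\pi(\omega),\qquad\lambda=\omega-\bar T\pi(\omega),\qquad\omega\in\R.
\]
Both functions are nondecreasing, and $0\le\pi'\le1/(\bar T+n\tau)\le4\Lambda/n$.

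Let $s$ be the derivative of $(\alpha\,\mathrm{id}+\partial k)^{-1}$ at a point of the graph of $\partial k$. The derivative of $(\bar T\,\mathrm{id}+\partial k)^{-1}$ at the same point of the graph is $s/(1+(\bar T-\alpha)s)$. For $0\le s\le1/(\alpha+n\tau)$ the denominator is at least $\min\{1,(\bar T+n\tau)/(\alpha+n\tau)\}\ge1/C$. Truncation at $\pm\delta$ adds at most two jumps. We may therefore take $\pi'$ right-continuous, with a total variation measure $|d\pi'|$ that satisfies
\begin{equation}\label{bv}
|d\pi'|(\R)\le C/n.
\end{equation}
By \eqref{lip} and \eqref{Bder}, for $t=\pi(\omega)$ and $\delta$ small,
\begin{equation}\label{drift}
\tfrac12|\omega-\omega_*|\le|\omega-B_t|\le C|\omega-\omega_*|,\qquad|t(T_t-\bar T)|\le\tfrac14|\omega-\omega_*|.
\end{equation}

The random function $\Xi(\omega)=\lambda-x^\top\Psi(v_t)$ is Lipschitz and nondecreasing, and tends to $\pm\infty$ at $\pm\infty$. Let $\check\omega$ be its smallest zero, and set $\check t=\pi(\check\omega)$ and $\check v=v_{\check t}$. We have $N(\check v)\ge N(\eta)-\delta\|x\|$. For $\delta$ small, the right side has mean at least $3\bar N/4$ and variance at most $2$. Hence
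\begin{equation}\label{Nsmall}
\P\bigl(N(\check v)<\bar N/2\bigr)\le C/n.
\end{equation}

\subsection{Exact formulae}

For $(v,\omega)$ with $N(v)>0$ define
\begin{equation}\label{Y}
Y=\frac{\sqrt c\,(\lambda-\bar x^\top\Psi)}{N}=\frac{\sqrt c\,(\omega-\mu^\top\Psi)+t(w^\top\Psi-\sqrt c\,\bar T)}{N},
\end{equation}
as well as $\tilde x=\bar x+Yu/\sqrt c$ and $Q=(T-u^\top Vu)/c+\tilde x^\top V\tilde x$. Where $N=0$, set $u=0$, and set $Y=+\infty$ if $\lambda\ge0$ and $Y=-\infty$ otherwise. The next lemma is a Rice formula, in the spirit of the densities of minimum contrast estimators in \cite{skovgaard}.

\begin{lemma}\label{lem:rice}
On the event $\{N(\check v)>0\}$, the zero of $\Xi$ is almost surely unique, and $(\check v,\check\omega)$ has density
\[
f(v,\omega)=p_t(v)\,\frac{\sqrt c\,\phi(Y)}{N}\,\bigl(1+(Q-\bar T)\pi'(\omega)\bigr).
\]
Given $(\check v,\check\omega)=(v,\omega)$, the law of $x$ is absolutely continuous on the hyperplane $\{x^\top\Psi=\lambda\}$. Moreover, $\check t=\hat t$ almost surely on $\{N(\check v)>0,\ |\hat t|<\delta\}$.
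\end{lemma}

\begin{proof}
For fixed $\omega$ we have $\P(\Xi(\omega)=0,\ N(v_t)>0)=0$, because $x$ has a density given $v_t$. Apply this to rational $\omega$. Almost surely, either the zero is unique, or $N(v_t)$ vanishes on the whole interval of zeros. If $|\hat t|<\delta$, then $x^\top\hat\Psi+\bar T\hat t$ is a zero that $\pi$ maps to $\hat t$. This proves the first and last claims.

By Fubini's theorem, almost surely $\Xi'=1+(x^\top V(v_t)x-\bar T)\pi'$ for almost every $\omega$. Let $\varphi(v,\omega,x)$ be continuous with compact support in $\{N>0\}\times\R\times\R^n$. As $\epsilon\to0$, the integral
\[
\int\varphi(v_t,\omega,x)\,\frac{1\{|\Xi(\omega)|\le\epsilon\}}{2\epsilon}\,\Xi'(\omega)\,d\omega
\]
converges almost surely to $\varphi(\check v,\check\omega,x)$, and it is bounded by $\sup|\varphi|$.

Take expectations, conditioning on $v_t=v$ for each $\omega$. The conditional density of $\Xi(\omega)$ is bounded on the support of $\varphi$, and equals $\sqrt c\,\phi(Y)/N$ at zero. Given also $\Xi(\omega)=0$, the vector $x$ has the law of $x'\sim N(\tilde x,(I_n-uu^\top)/c)$. By dominated convergence,
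\[
\E\varphi(\check v,\check\omega,x)=\iint p_t\frac{\sqrt c\,\phi(Y)}N\,\E\bigl[\varphi(v,\omega,x')\bigl(1+(x'^\top Vx'-\bar T)\pi'\bigr)\bigr]\,dv\,d\omega.
\]
Since $\E[x'^\top Vx']=Q$, the remaining claims follow.
\end{proof}

Fix $a\in\R$. If $\hat T$ and $\|\hat\Psi\|$ were replaced by $\bar T$ and $\bar N$, the event $\{\xi\le a\}$ would become $\{\check\omega\le\omega_0(\check v)\}$, where
\[
\omega_0(v)=a\bar N+\mu^\top\Psi(v).
\]
Let $t_0=\pi(\omega_0)$ and $b=\pi'(\omega_0)V\mu$. Then $b=\nabla t_0$ almost everywhere. Indeed, $\pi$ is differentiable outside a countable set, and $\nabla\omega_0=V\mu$ vanishes almost everywhere on each level set of $\omega_0$. Note that $\|b\|\le C/\sqrt n$.

\begin{lemma}\label{lem:id}
Evaluate $c,w,\bar x$ at $t=t_0(v)$. Let $Y_0=Y(v,\omega_0(v))$ and $J=1+b^\top\bar x$. Then
\begin{gather}
\P\bigl(\check\omega\le\omega_0(\check v)\bigr)-\Phi(a)=\int p_{t_0}\Bigl[\bigl(\Phi(Y_0)-\Phi(a)\bigr)J-\phi(Y_0)\frac{b^\top u}{\sqrt c}\Bigr]dv,\label{flux}\\
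\int p_{t_0}\Bigl[t_0J\,(w^\top\Psi-\sqrt c\,T)-\sqrt c\,b^\top\Psi+\sqrt c\,t_0\,b^\top V\bar x\Bigr]dv=0.\label{piola}
\end{gather}
\end{lemma}

\begin{proof}
Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[\epsilon,\infty)$. As $\pi$ is bounded, the function $\omega\mapsto\chi(\omega-\omega_0(v_t))$ goes from $1$ to $0$. Since $\{\omega\ge\check\omega\}=\{\Xi(\omega)\ge0\}$, the fundamental theorem of calculus gives
\[
\chi\bigl(\check\omega-\omega_0(\check v)\bigr)-\Phi(a)=-\int\bigl(1\{\Xi\ge0\}-\Phi(a)\bigr)\,\chi'\bigl(\omega-\omega_0(v_t)\bigr)\bigl(1+\pi'\mu^\top V(v_t)x\bigr)\,d\omega.
\]
Take expectations, using
\[
\P(\Xi\ge0\mid v_t)=\Phi(Y),\qquad\E[(x-\bar x)1\{\Xi\ge0\}\mid v_t]=-\phi(Y)u/\sqrt c.
\]
Then let $\epsilon\to0$. The factor multiplying $-\chi'$ is right-continuous in $\omega$, and is dominated by a multiple of the integrable function $(1+\|v\|)\sup_tp_t(v)$. This proves \eqref{flux}.

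For \eqref{piola}, regard $w=(v+t_0\mu)/\sqrt c$ as a locally Lipschitz map of $v$. Then
\[
Dw=c^{-1/2}(I_n+\bar xb^\top),\qquad\det Dw=c^{-n/2}J,\qquad\operatorname{adj}Dw=c^{-(n-1)/2}(JI_n-\bar xb^\top).
\]
Piola's identity \cite[Section 8.1.4]{evans} gives $\int\tr[(\operatorname{adj}Dw)\,DU]\,dv=0$ for smooth $w$ and compactly supported $U$. It extends to locally Lipschitz maps by mollification. By a cutoff it extends to $U=(2\pi)^{-n/2}e^{-\|w\|^2/2}\,t_0\Psi$, which has Gaussian decay. We have $D(t_0\Psi)=t_0V+\Psi b^\top$ and $J-b^\top\bar x=1$. Substitution shows that $\tr[(\operatorname{adj}Dw)\,DU]$ is minus the integrand in \eqref{piola}.
\end{proof}

\subsection{Moment bounds}

The fluctuations of $v$ are measured by
\begin{align*}
M^\circ(v,t)&=1+|N-N_t|+n^{-1/2}\bigl(|w^\top\Psi-\sqrt c\,T_t|+|\mu^\top\Psi-B_t|+|\mu^\top w|+\bigl|\|w\|^2-n\bigr|\bigr),\\
M(v,t)&=M^\circ(v,t)+n^{-1/2}|T-T_t|.
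\end{align*}
We have $N+\|w\|\le C\sqrt nM^\circ$. Changing $t$ to $s$ moves $w$ by at most $C\sqrt n|t-s|M^\circ$. With \eqref{lip}, a term-by-term comparison gives
\begin{equation}\label{stab}
\begin{aligned}
M(v,s)&\le C(1+\sqrt n|t-s|)\,M(v,t)^2,\\
M^\circ(v',t)&\le C(1+\|v-v'\|)^2M^\circ(v,t).
\end{aligned}
\end{equation}
In addition,
\begin{equation}\label{score}
|\partial_t\log p_t(v)|=\bigl|t(\|w\|^2-n)/c-\mu^\top w/\sqrt c\bigr|\le\sqrt n\,M(v,t).
\end{equation}

\begin{lemma}\label{lem:M}
For $q\ge2$, $|t|\le\delta$ and any interval $\mathcal I$ of length $|\mathcal I|$,
\[
\E_t[M^q]\le C_q,\qquad\E_t\bigl[\mu^\top V\mu\,1\{\mu^\top\Psi\in\mathcal I\}\,M^q\bigr]\le C_q\sqrt n\,|\mathcal I|.
\]
\end{lemma}

\begin{proof}
The first bound follows from Lemma~\ref{lem:gauss} applied to $w\mapsto\Psi(\sqrt c\,w-t\mu)$, and from \eqref{pisier} for the other terms.

For the second, assume $\mu\ne0$ and let $e=\mu/\|\mu\|$. Write $w=w'+re$ with $w'\perp e$, and let $v'=\sqrt c\,w'-t\mu$. For $s\in\R$ and an integer $R\ge1$, let $\Theta_{s,R}(w)=\Psi(v'-r'e)$, where $r'$ minimizes $F(v'-r'e)+sr'$ over $|r'|\le\sqrt cR$. This map depends only on $w'$. It is $\sqrt c$-Lipschitz by Lemma~\ref{lem:profile}, and $\|\Theta_{s,R}-\Psi(v)\|\le\sqrt c(R+|r|)$. By Stein's formula, $|\E\dv\Theta_{s,R}-\sqrt c\,T_t|\le CR\sqrt n$. Define
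\[
G_R(s,w')=R^2M^\circ(v',t)+n^{-1/2}\bigl|c^{-1/2}\dv\Theta_{s,R}-T_t\bigr|,
\]
with the value $+\infty$ where $\Theta_{s,R}$ is not differentiable. By Lemma~\ref{lem:gauss} and \eqref{stab}, $\E[G_R(s,w')^q]\le C_qR^{2q}$ for every $s$.

Consider a point with $|r|<R$ and $e^\top V(v)e>0$, and let $s(r)=e^\top\Psi(v)$. For $s=s(r)$, the value $r'=-\sqrt c\,r$ is a minimizer above. By Lemma~\ref{lem:profile}, the contractions $c^{-1/2}D\Theta_{s,R}$ and $V(v)$ agree on a subspace of codimension at most two, whenever the former exists. Their traces then differ by at most $4$. With \eqref{stab}, this gives $M(v,t)\le C\,G_R(s(r),w')$.

For fixed $w'$, the function $s(r)$ is Lipschitz and nondecreasing. For almost every $w'$ its derivative is $\sqrt c\,e^\top Ve$ almost everywhere. Substitute $s=s(r)$. The region $R-1\le|r|<R$ contributes at most
\[
C_q\|\mu\|^2\phi(R-1)\int_{\mathcal I/\|\mu\|}\E[G_R(s,w')^q]\,ds\le C_q\sqrt n\,|\mathcal I|\,R^{2q}\phi(R-1).
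\]
Summing over $R$ completes the proof.
\end{proof}

Let $K(v)=|a|+M(v,t_0(v))$. By \eqref{drift}, $|\omega_0-\omega_*|\le2|\omega_0-B_{t_0}|\le C\sqrt nK$. Hence
\begin{equation}\label{t0}
\sqrt n\,|t_0-t_*|\le CK.
\end{equation}

\begin{lemma}\label{lem:K}
We have $|t_*|\le C\kappa$. For $q\ge2$,
\[
\E\bigl[K(\check v)^q\,1\{N(\check v)\ge\bar N/2\}\bigr]+\int p_{t_0(v)}(v)K(v)^q\,dv\le C_q(1+|a|)^{q+2}.
\]
\end{lemma}

\begin{proof}
Let $r=|\omega-\omega_*|/\sqrt n$ and $M=M(v,\pi(\omega))$. By \eqref{Y},
\[
NY/\sqrt c=(\omega-B_t)+t(T_t-\bar T)-(\mu^\top\Psi-B_t)+t(w^\top\Psi/\sqrt c-T_t).
\]
Thus \eqref{drift} gives $1+r\le C(1+|Y|)M$. On $\{N\ge\bar N/2\}$ we have $f\le Cn^{-1/2}p_t\,\phi(Y)(M^2+Y^2)$. The factor $\phi(Y)$ absorbs any power of $Y$, so on this set
\[
(M+r)^qf\le C_q\,n^{-1/2}(1+r)^{-2}\,p_t\,M^{q+4}.
\]
Integrate in $v$ by Lemma~\ref{lem:M}, and then in $\omega$. It follows that $M+r$, evaluated at $(\check v,\check\omega)$, has $q$-th moment at most $C_q$ on the event $\{N(\check v)\ge\bar N/2\}$.

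With \eqref{Nsmall}, this shows that $N(\check v)>0$ and $|\check t-t_*|\le C/\sqrt n$ with probability at least $1/2$. Also $|\hat t|\le2\kappa<\delta$ with probability at least $3/4$. Since $\check t=\hat t$ on the intersection, $|t_*|\le C\kappa$.

Next, \eqref{drift} gives $|\omega_0(v)-\omega|\le C\sqrt n(|a|+M+r)$. By \eqref{stab}, $K\le C(|a|+M+r)M^2$. This bounds the first term of the lemma.

For the second term, bound a function on an interval by its average plus its total variation. With \eqref{score}, this gives
\[
p_{t_0}(v)\le C\sqrt n\int_{-\delta}^\delta1\{|t-t_0|\le n^{-1/2}\}\,p_t(v)M(v,t)\,dt.
\]
Where the indicator is nonzero, $K\le|a|+CM(v,t)^2$ by \eqref{stab}, and $1+\sqrt n|t-t_*|\le CK$ by \eqref{t0}. Therefore
\[
\int p_{t_0}K^q\,dv\le C\int_{-\delta}^\delta\frac{\sqrt n\;\E_t[M(|a|+CM^2)^{q+2}]}{(1+\sqrt n|t-t_*|)^2}\,dt\le C_q(1+|a|)^{q+2}.\qedhere
\]
\end{proof}

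\subsection{Expansion of the distribution function}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Distribution functions are monotone and $\Phi(-2\sqrt{\log(1/\kappa)})\le\kappa^2$. It therefore suffices to treat $|a|\le2\sqrt{\log(1/\kappa)}$. Put $\phi_+=\phi(a)+\kappa$. In this range,
\begin{equation}\label{absorb}
\phi_+\,(1+|a|)^{C_0}\le C.
\end{equation}
We write $\cO(s)$ for a quantity bounded by $CK(v)^{C_0}s$. By \eqref{lip}, \eqref{t0} and Lemma~\ref{lem:K}, at $t=t_0$ we have
\begin{equation}\label{basic}
t=\cO(\kappa),\qquad N-\bar N=\cO(1),\qquad|T-\bar T|+|w^\top\Psi-\sqrt c\,\bar T|+\|w\|=\cO(\sqrt n).
\end{equation}
By \eqref{stab}, the same holds whenever $|t-t_0|\le n^{-1/2}$. Recall also that $n^{-1/2}\le\kappa$.

Let $\cG=\{v:K(v)\le\kappa^{-\epsilon}\}$. The absolute constant $\epsilon>0$ is chosen so that each of the finitely many $\cO(\kappa)$ terms below is at most $C\kappa^{1/2}$ on $\cG$, and hence as small as we need. In particular $N\ge\bar N/2$ on $\cG$. By Lemma~\ref{lem:K}, Markov's inequality, \eqref{Nsmall} and \eqref{absorb},
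\begin{equation}\label{negl}
\P(\check v\notin\cG)+\int_{\cG^c}p_{t_0}\,\cO(1)\,dv+\int p_{t_0}\,\cO(\kappa^2\phi_+)\,dv\le C\kappa^2.
\end{equation}

\emph{Step 1: reduction to a half-line.} The event $\{|\hat t|<\delta,\ \check v\in\cG\}$ has probability at least $1-C\kappa^2$. On it, almost surely, $\hat t=\check t$ and $\Psi$ is differentiable at $\check v$, by Lemma~\ref{lem:rice}. We also have $n\tau+x^\top V(\check v)x>0$. Indeed, if $\tau=0$, then $T(\check v)>1$ by \eqref{basic}. So $V(\check v)$ has rank at least two, while $x$ has a conditional density on a hyperplane.

By Lemma~\ref{lem:profile}, the contractions $D_\eta\hat\Psi$ and $V(\check v)$ agree on a hyperplane. Hence $|\hat T-T(\check v)|\le2$. At $(\check v,\check\omega)$ we have $z^\top\Psi=\lambda-\mu^\top\Psi$. Consequently, the event $\{\xi\le a\}$ lies between the two events
\[
\bigl\{\omega+(T-\bar T)\pi(\omega)+\varsigma|\pi(\omega)|\le aN+\mu^\top\Psi\bigr\},\qquad\varsigma\in\{-2,2\},
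\]
evaluated at $(\check v,\check\omega)$. Fix either value of $\varsigma$. For $v\in\cG$, the left side has slope $1+\cO(\kappa)$ in $\omega$. The inequality therefore reads $\omega\le\omega_0(v)+d(v)$, where
\begin{equation}\label{d}
d=E+\cO(\kappa^2\sqrt n),\qquad E=a(N-\bar N)-t_0(T-\bar T)-\varsigma|t_0|=\cO(\kappa\sqrt n).
\end{equation}
It remains to bound by $C\kappa^2$ the absolute value of
\begin{equation}\label{target}
\P\bigl(\check\omega\le\omega_0(\check v)\bigr)-\Phi(a)+\int_\cG\int_{\omega_0}^{\omega_0+d}f(v,\omega)\,d\omega\,dv,
\end{equation}
where the inner integral is oriented.

\emph{Step 2: the density near $\omega_0$.} Let $v\in\cG$ and $|\omega-\omega_0|\le|d|$. Then $t-t_0=\cO(\kappa/\sqrt n)$, so \eqref{basic} applies. By \eqref{score} and \eqref{Y},
\[
p_t/p_{t_0}=1+\cO(\kappa),\qquad Y=a+\cO(\kappa),\qquad\phi(Y)=\phi(a)+\cO(\kappa\phi_+).
\]
The last estimate uses a second-order Taylor bound and $|\phi'(a)|\le K\phi(a)$. Both $\bar x-\mu$ and $\tilde x-\mu$ have norm $\cO(\kappa\sqrt n)$. Hence
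\[
Q-\bar T=\mu^\top V\mu+\cO(\kappa n),\qquad J=1+\pi'(\omega_0)\mu^\top V\mu+\cO(\kappa).
\]
Insert these estimates and \eqref{d} in Lemma~\ref{lem:rice}. We obtain
\begin{equation}\label{strip}
\int_{\omega_0}^{\omega_0+d}f\,d\omega=p_{t_0}\Bigl[\frac{\phi(a)}{\bar N}\,(JE+S)+\cO(\kappa^2\phi_+)\Bigr],
\end{equation}
where
\[
S=\mu^\top V\mu\int_{\omega_0}^{\omega_0+d}\bigl(\pi'(\omega)-\pi'(\omega_0)\bigr)\,d\omega.
\]

\emph{Step 3: the first-order terms cancel.} On $\cG$, Taylor's formula with third-order remainder shows that the bracket in \eqref{flux} equals
\[
\phi(a)\bigl[(Y_0-a)J-\sqrt c\,b^\top\Psi/\bar N\bigr]+\cO(\kappa^2\phi_+).
\]
By \eqref{Y} and \eqref{basic},
\[
Y_0-a=\bigl[-a(N-\bar N)+t_0(w^\top\Psi-\sqrt c\,\bar T)\bigr]/\bar N+\cO(\kappa^2).
\]
Adding $E/\bar N$ gives
\[
Y_0-a+E/\bar N=t_0(w^\top\Psi-\sqrt c\,T)/\bar N+\cO(\kappa^2).
\]
Moreover, $t_0\,b^\top V\bar x/\bar N=\cO(\kappa^2)$. Leaving aside $S$, the sum of the integrand in \eqref{flux} and of \eqref{strip} is thus $\phi(a)/\bar N$ times the integrand in \eqref{piola}, up to $p_{t_0}\cO(\kappa^2\phi_+)$.

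Outside $\cG$, the bracket in \eqref{flux} is $\cO(1)$ and the bracket in \eqref{piola} is $\cO(\bar N)$. By \eqref{piola} and \eqref{negl}, the quantity \eqref{target} is within $C\kappa^2$ of
\begin{equation}\label{kink}
\frac{\phi(a)}{\bar N}\int_\cG p_{t_0}S\,dv.
\end{equation}

\emph{Step 4: the variation of $\pi'$.} We have
\[
|S|\le\mu^\top V\mu\,|d|\int1\{|s-\omega_0|\le|d|\}\,|d\pi'|(ds).
\]
Fix $s$ and put $t=\pi(s)$. Suppose that $v\in\cG$ and $|s-\omega_0|\le|d|$. Step 2 gives $p_{t_0}\le2p_t$ and $|t-t_0|\le n^{-1/2}$. By \eqref{stab} and \eqref{d},
\[
|d|\le D\,M(v,t)^{C_0},\qquad D=C\kappa\sqrt n\,(1+|a|)^{C_0}.
\]
Split according to $i\le M<i+1$ for $i=1,2,\dots$. On the $i$-th piece, $\mu^\top\Psi$ lies in an interval of length $2D(i+1)^{C_0}$ centered at $s-a\bar N$. The second bound of Lemma~\ref{lem:M}, with $q=2C_0+2$, gives
\[
\int_\cG p_{t_0}\,\mu^\top V\mu\,|d|\,1\{|s-\omega_0|\le|d|\}\,dv\le C\sqrt n\,D^2\sum_{i\ge1}(i+1)^{2C_0}i^{-q}\le C\sqrt n\,D^2.
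\]
By \eqref{bv} and \eqref{absorb}, the absolute value of \eqref{kink} is at most $C\phi(a)D^2/n\le C\kappa^2$.
\end{proof}

\section{Auxiliary propositions}\label{app:D}

\subsection{Gaussian moments and minimization along a line}

Let $w\sim N(0,I_n)$ and $q\ge2$. We use two classical inequalities, with constants $c_q$ that depend only on $q$. The first is the $L^q$ Poincar\'e inequality \cite{pisier},
\begin{equation}\label{pisier}
\|\varphi(w)-\E\varphi(w)\|_{L^q}\le c_q\bigl\|\,\|\nabla\varphi(w)\|\,\bigr\|_{L^q}.
\end{equation}
The second is Meyer's inequality for the divergence of a field $\Theta$ \cite[Proposition 1.5.4]{nualart},
\[
\|w^\top\Theta-\dv\Theta\|_{L^q}\le c_q\bigl\|\,\|\Theta\|+\|D\Theta\|_F\bigr\|_{L^q}.
\]

\begin{lemma}\label{lem:gauss}
Let $\Theta:\R^n\to\R^n$ be $2$-Lipschitz with $\E\|\Theta(w)\|\le R\sqrt n$, where $R\ge1$. Then $w^\top\Theta(w)$ and $\dv\Theta(w)$ have the same mean, and each is within $c_q'R\sqrt n$ of it in $L^q$. The constant $c_q'$ depends only on $q$.
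\end{lemma}

\begin{proof}
The means agree by Stein's formula. Apply \eqref{pisier} to $\|\Theta\|$, and then to $w^\top\Theta$, whose gradient has norm at most $\|\Theta\|+2\|w\|$. Meyer's inequality and $\|D\Theta\|_F\le2\sqrt n$ transfer the bound to $\dv\Theta$.
\end{proof}

\begin{lemma}\label{lem:profile}
Let $F$ be convex with $1$-Lipschitz gradient $\Psi$, and let $x\in\R^n$. Let $k:\R\to\R\cup\{\infty\}$ be closed and proper, with $k(t)-\tau_0t^2/2$ convex for some $\tau_0\ge0$. Suppose that $F(y-tx)+k(t)$ has a minimizer $t(y)$ for every $y$. Then $\hat\Psi(y)=\Psi(y-t(y)x)$ is well defined, monotone and $1$-Lipschitz.

Suppose further that $\Psi$ has Jacobian $V$ at $y-t(y)x$ and that $\tau_0+x^\top Vx>0$. Then for every $e$ with $x^\top Ve=0$, the derivative of $\hat\Psi$ at $y$ in the direction $e$ is $Ve$.
\end{lemma}

\begin{proof}
We have $x^\top\hat\Psi(y)\in\partial k(t(y))$. Write $\Delta$ for differences between two solutions. Cocoercivity of $\Psi$ and monotonicity of $\partial k$ give
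\[
\|\Delta\hat\Psi\|^2\le(\Delta y-x\,\Delta t)^\top\Delta\hat\Psi\le\Delta y^\top\Delta\hat\Psi.
\]
This proves the first claim. For the second, let $v=y-t(y)x$, $\lambda=x^\top\Psi(v)$ and $\epsilon,s>0$. If $t(y+se)>t(y)+\epsilon s$, then
\[
\lambda+\tau_0\epsilon s\le x^\top\hat\Psi(y+se)\le x^\top\Psi(v+se-\epsilon sx)=\lambda-\epsilon s\,x^\top Vx+o(s).
\]
This is impossible for small $s$. The case $t(y+se)<t(y)-\epsilon s$ is excluded in the same way. Hence $t(y+se)=t(y)+o(s)$, and the claim follows.
\end{proof}

\subsection{Lower bounds on $\|\bpsi\|$}

The moment bound in Lemma~\ref{lem:small} is a version of \cite[Lemma A.2]{bsz} without the restriction to a high-probability event. We prove it by a small-ball estimate.

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Let $b^0$ minimize $g$, and let $H=\|X\|_{\rm op}^2/(n\tau)$. Standard bounds for Gaussian matrices give $\E[H^6]\le C$ and $\P(H>C)\le C/n$. Strong convexity and the optimality conditions give
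\[
n\tau\|\hat\beta-b^0\|\le\|X^\top\bpsi\|,\qquad\|X(\hat\beta-b^0)\|\le H\|\bpsi\|.
\]
Let $0\le r\le r_0=1/(2\sqrt\Lambda)$. On the interval $\mathcal I_r=\{|\psi|\le\sqrt2r\}$ we have $\psi'\ge1/(2\Lambda)$, so its length is at most $6\Lambda r$. In particular, $\psi$ has at most one zero. If $\bpsi=0$, then $\hat\beta=b^0$ and $\psi(y-Xb^0)=0$. This has probability zero because $\eps$ has a density.

Write $\eps=\eps^0+\sigma\eta$, allowing $\sigma=0$, and put $s^2=\sigma^2+\|\Sigma^{1/2}(b^0-\beta)\|^2$. Given $\eps^0$, the entries of $y-Xb^0$ are independent normal variables with variance $s^2$.

Suppose that $\|\bpsi\|\le r\sqrt n$ and $H\le\ell$, where $r>0$ and $\ell\ge1$. At least $n/2$ residuals lie in $\mathcal I_r$. At most $n/4$ entries of $X(\hat\beta-b^0)$ exceed $2\ell r$ in absolute value. So at least $n/4$ entries of $y-Xb^0$ lie in a fixed interval of length $C\ell r$. For $s>0$, a union bound over subsets of $[n]$ yields
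\begin{equation}\label{ball}
\P\bigl(\|\bpsi\|\le r\sqrt n\bigr)\le\P(H>\ell)+(C\ell r/s)^{n/4}.
\end{equation}
Taking $\ell=C$ and $r$ a small multiple of $\sigma$ proves the last claim of the lemma.

For the moment bound take $\sigma=0$, and let $U=(s\sqrt n/\|\bpsi\|)\,1\{\|\bpsi\|\le r_0\sqrt n\}$. Writing $h=(\hat\beta-b^0)+(b^0-\beta)$ on the event in the indicator, we get
\[
n\|h\|^2/\|\bpsi\|^2\le\|h\|^2/r_0^2+2H/\tau+2\Lambda U^2.
\]
If $s=0$, then $U=0$. Otherwise, apply \eqref{ball} with $r=\min(r_0,s/x)$ and $\ell=\sqrt x$ for $x\ge1$. Since $n\ge24$, this gives $\P(U>x)\le Cx^{-3}$. Hence $\E[U^2]\le C$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bellec20} P.~C. Bellec. Out-of-sample error estimate for robust M-estimators with convex penalty. arXiv:2008.11840, 2020.

\bibitem{bellec22} P.~C. Bellec. Observable adjustments in single-index models for regularized M-estimators. arXiv:2204.06990, 2022.

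\bibitem{bs} P.~C. Bellec and Y.~Shen. Derivatives and residual distribution of regularized M-estimators with application to adaptive tuning. arXiv:2107.05143, 2021.

\bibitem{bsz} P.~C. Bellec, Y.~Shen and C.-H. Zhang. Asymptotic normality of robust $M$-estimators with convex penalty. \emph{Electron. J. Stat.}, 16, 2022. Numbering refers to arXiv:2107.03826.

\bibitem{bz21} P.~C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.}, 49, 2021.

\bibitem{bz23} P.~C. Bellec and C.-H. Zhang. Debiasing convex regularized estimators and interval estimation in linear models. \emph{Ann. Statist.}, 51, 2023.

\bibitem{bobkov} S.~G. Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. \emph{Ann. Probab.}, 25, 1997.

\bibitem{bv} M.~V. Boutsikas and E.~Vaggelatou. On the distance between convex-ordered random variables, with applications. \emph{Adv. in Appl. Probab.}, 34, 2002.

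\bibitem{cmw} M.~Celentano, A.~Montanari and Y.~Wei. The Lasso with general Gaussian designs with applications to hypothesis testing. \emph{Ann. Statist.}, 51, 2023.

\bibitem{donoho} D.~Donoho and A.~Montanari. High dimensional robust M-estimation: asymptotic variance via approximate message passing. \emph{Probab. Theory Related Fields}, 166, 2016.

\bibitem{elkaroui} N.~El~Karoui, D.~Bean, P.~J. Bickel, C.~Lim and B.~Yu. On robust regression with high-dimensional predictors. \emph{Proc. Natl. Acad. Sci. USA}, 110, 2013.

\bibitem{evans} L.~C. Evans. \emph{Partial Differential Equations}. American Mathematical Society, second edition, 2010.

\bibitem{huber} P.~J. Huber. Robust estimation of a location parameter. \emph{Ann. Math. Statist.}, 35, 1964.

\bibitem{jm} A.~Javanmard and A.~Montanari. Hypothesis testing in high-dimensional regression under the Gaussian random design model: asymptotic theory. \emph{IEEE Trans. Inform. Theory}, 60, 2014.

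\bibitem{km} A.~V. Kolesnikov and E.~Milman. Sharp Poincar\'e-type inequality for the Gaussian measure on the boundary of convex sets. arXiv:1601.02925, 2016.

\bibitem{louart} C.~Louart. A central limit theorem for regularized M-estimators. arXiv:2608.15034, 2026.

\bibitem{nualart} D.~Nualart. \emph{The Malliavin Calculus and Related Topics}. Springer, second edition, 2006.

\bibitem{pisier} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206. Springer, 1986.

\bibitem{portnoy} S.~Portnoy. Asymptotic behavior of $M$ estimators of $p$ regression parameters when $p^2/n$ is large; II. Normal approximation. \emph{Ann. Statist.}, 13, 1985.

\bibitem{ss} M.~Shaked and J.~G. Shanthikumar. \emph{Stochastic Orders}. Springer, 2007.

\bibitem{skovgaard} I.~M. Skovgaard. On the density of minimum contrast estimators. \emph{Ann. Statist.}, 18, 1990.

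\bibitem{vdg} S.~van~de Geer, P.~B\"uhlmann, Y.~Ritov and R.~Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.}, 42, 2014.

\bibitem{villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{zz} C.-H. Zhang and S.~S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. Ser. B}, 76, 2014.

\end{thebibliography}

\end{document}
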